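# A Max-Flow Min-Cut Theorem for Secure Network Coding with Keys at Both Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals communicate over a directed network with unit capacity edges and arbitrary cycles, while a passive wiretapper observes any $z$ edges. Both terminals generate randomness and the relays do not. We determine the secrecy capacity, the secret key capacity, and the whole capacity region for a key and two messages sent in opposite directions. The answer is a minimum over pairs of cuts, one for each direction. Linear codes over large alphabets approach it with zero error and perfect secrecy, even if the wiretapper adaptively moves to new edges at every time step. The converse extends to random relays and arbitrary wiretap sets, where it sharpens the reverse edge cut-set bound of Huang, Ho, Langberg and Kliewer.

## I. Introduction

Consider a source $S$ and a sink $D$ joined by a noiseless directed network with unit capacity edges, any $z$ of which may be observed by a wiretapper. If only $S$ generates randomness, the theorem of Cai and Yeung [1] gives the secrecy capacity as the min-cut minus $z$, or zero if this is negative. Edges that point back towards the source play no role in that formula. They do matter once $D$ can also generate randomness, because they can then carry keys upstream.

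How much they help has been known only in special cases. Jain [2] studies when secure transmission is possible at all. Mishra et al. [3] find the capacity of two nodes joined by parallel edges in both directions, and show gains from feedback in combination networks. Huang, Ho, Langberg and Kliewer [4] give a general upper bound that records which backward edges of a cut can reach which forward edges. They prove it tight on networks in which only $S$ and $D$ generate keys and every link outside one cut has infinite capacity. They also ask for bounds that account for bottlenecks between backward and forward edges.

Any exact answer needs some restriction. With non-uniform capacities or wiretap sets the problem is NP-hard [5], and with keys at all nodes it is as hard as multiple-unicast network coding [6]. Chaudhuri, Langberg and Effros [7] solve acyclic networks with one key generating node, and leave open both cycles and further key nodes.

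This paper solves the problem for every directed network with unit capacity edges, any $z$, and keys generated at the two terminals. Let $d(X)$ be the number of edges leaving a node set $X$. We show that the secret key capacity is

$$\kappa=\min_{X,Y}\ \max\{\,d(X)+d(Y)-z,\ \ d(X\cap Y)\,\},\tag{1}$$

where $X$ contains $S$ but not $D$, and $Y$ contains $D$ but not $S$. The secrecy capacity is the smaller of $\kappa$ and the ordinary min-cut.

The first term in (1) counts what the terminals can exchange, less what is overheard. The second reflects the fact that a relay reached by both terminals can use the signal of one to encrypt the signal of the other, much as in receiver jamming [8]. For example, let a relay $u$ have $z+1$ edges from $S$, $z$ edges from $D$, and one edge to $D$, where $z\ge1$. No key can reach $S$, and the formula of [1] gives zero. But if $S$ splits a message into $z+1$ additive shares, $D$ sends $z$ keys, and $u$ forwards the sum of its inputs, the secrecy rate is 1.

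In general the two signals share edges and are multiplied by the same coding coefficients, so they cannot be analyzed as two separate flows. Our main observation is that together they are described by a matrix of $2\times2$ blocks. A minimax theorem of Iwata and Murota [9] gives its rank, and we turn the minimizer into a pair of cuts.

Delay creates a second difficulty. In the example with $z=1$, a mobile wiretapper can read a key at one step and its ciphertext at the next. We show that coding on many time scales at once removes this advantage in every network. Finally, we use (1) to show that the secrecy capacity is NP-hard to compute and, under the Exponential Time Hypothesis, hard to approximate.

## II. Models

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed network without self-loops. Parallel edges and cycles are allowed. The nodes $S$ and $D$ are the *terminals*, and the others are *relays*. Each edge carries one symbol per time step. The alphabet is chosen with the code, and logarithms are taken to the base of its size.

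Each node in a set $\mathcal K\supseteq\{S,D\}$ of *key nodes* has any finite amount of independent private randomness. A symbol sent at time $t$ is a function of the sender's message and randomness, if it has any, and of the symbols sent to it before time $t$.

A *static* wiretapper observes one set $A$ from a collection $\mathcal A\subseteq2^{\mathcal E}$ at all times. In the *uniform* case, $\mathcal A$ consists of all sets of at most $z$ edges. A *mobile* wiretapper chooses at most $z$ edges at each step, depending on its earlier observations. Both are passive, and the nodes do not know their choices. We write $Z$ for the wiretapper's observation.

Terminal $S$ has a message $M_1$ for $D$, and $D$ has a message $M_2$ for $S$. The messages are uniform, independent, and independent of the randomness. The terminals also wish to agree on a key $M_0$, which $S$ computes at the end. Let $M_i$ take values in $\mathcal M_i$, and put $J=(M_0,M_1,M_2)$. A triple $(R_0,R_1,R_2)\ge0$ is *achievable* if for every $\epsilon>0$ there is a code of some length $n$ such that:

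1. $\log|\mathcal M_i|\le nR_i$ for each $i$, and $H(J)\ge n(R_0+R_1+R_2-\epsilon)$;
2. each terminal recovers $J$ with probability at least $1-\epsilon$;
3. $I(J;Z)\le\epsilon n$ for every permitted wiretapper.

The *secrecy capacity* $\mathfrak C$ is the largest achievable $R_1$. The *secret key capacity* is the largest achievable $R_0$.

Let $\lambda_1$ and $\lambda_2$ be the min-cuts from $S$ to $D$ and from $D$ to $S$. Write $\mathrm{In}(v)$ and $\mathrm{Out}(v)$ for the edges entering and leaving $v$, and $e(V_1,V_2)$ for the number of edges from $V_1$ to $V_2$.

A *cut pair* is a pair of node sets $(X,Y)$ with $S\in X\setminus Y$ and $D\in Y\setminus X$. It partitions the nodes into

$$P=X\setminus Y,\qquad Q=Y\setminus X,\qquad U=X\cap Y,\qquad W=\mathcal V\setminus(X\cup Y).$$

Let $B$ consist of the edges between $P$ and $Q$, in either direction, and the edges entering $W$ from outside. Counting edges by the parts containing their ends gives $d(X)+d(Y)=d(U)+|B|$. Hence (1) can be written as

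$$\kappa=\min_{(X,Y)}\ \bigl[d(U)+(|B|-z)^+\bigr].\tag{2}$$

## III. Cut-set Bound

This section states the capacity theorem and proves its converse. We begin with a lemma that limits the correlation between $P$ and $Q$ once the edges in $B$ are public. It uses the conditional mutual information argument of Maurer [11] and Ahlswede and Csiszár [12].

Fix a code of length $n$ and a cut pair. Let $\Pi$ be the symbols sent on $B$. Let $V_P$ consist of the message and randomness held in $P$, together with the symbols sent from $U$ to $P$. Define $V_Q$ likewise.

**Lemma 1.** *Suppose $W$ contains no key node. Then everything known to $S$ is a function of $(V_P,\Pi)$, everything known to $D$ is a function of $(V_Q,\Pi)$, and*
$$I(V_P;V_Q\mid\Pi)\le n\,d(U).$$

*Proof.* Build $V_P$, $V_Q$ and $\Pi$ one symbol at a time, in order of transmission. The nodes of $W$ have no messages or randomness, so by induction on time every symbol they send is a function of the current $\Pi$. A symbol entering $P$ from $Q$ is in $\Pi$, and one entering from $U$ is in $V_P$. So every symbol sent by a node of $P$ is a function of the current $(V_P,\Pi)$, and similarly for $Q$. This gives the first two claims.

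Initially the conditional mutual information is zero. If a symbol $s$ sent from $P$ is added to $\Pi$, then
$$I(V_P;V_Q\mid\Pi,s)\le I(V_P,s;V_Q\mid\Pi)=I(V_P;V_Q\mid\Pi).$$
The same holds for a symbol sent from $Q$. Every other added symbol travels on an edge leaving $U$. It is added to exactly one of $V_P,V_Q,\Pi$, which raises the conditional mutual information by at most 1. There are $n\,d(U)$ such symbols. ∎

The following is our main result.

**Theorem 1.** *Let $\mathcal K=\{S,D\}$, and let the wiretapper observe any $z$ edges. Whether it is static or mobile, a triple $(R_0,R_1,R_2)\ge 0$ is achievable if and only if*
$$R_1\le\lambda_1,\qquad R_2\le\lambda_2,\qquad R_0+R_1+R_2\le\kappa.\tag{3}$$
*In particular, $\mathfrak C=\min\{\lambda_1,\kappa\}$ and the secret key capacity is $\kappa$. Every such triple is approached by vector linear codes over sufficiently large alphabets, with zero error and $I(J;Z)=0$.*

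The converse holds in a wider setting.

**Theorem 2.** *Let $\mathcal K$ and $\mathcal A$ be arbitrary. For every $A\in\mathcal A$ and every cut pair with $\mathcal K\subseteq X\cup Y$, each achievable triple satisfies*
$$R_0+R_1+R_2\le d(X\cap Y)+|B\setminus A|.$$

*Proof.* Let $Z$ be the symbols sent on $A$. Then
$$\begin{aligned}
H(J)&\overset{(a)}\le H(J\mid Z)+\epsilon n\\
&\overset{(b)}\le H(J\mid\Pi)+n|B\setminus A|+\epsilon n\\
&\overset{(c)}\le I(V_P;V_Q\mid\Pi)+H(J\mid V_P,\Pi)+H(J\mid V_Q,\Pi)+n|B\setminus A|+\epsilon n\\
&\overset{(d)}\le n\bigl(d(U)+|B\setminus A|+\epsilon'\bigr),
\end{aligned}$$
where $\epsilon'\to0$ as $\epsilon\to0$. Step (a) is the secrecy condition, and (b) uses $H(\Pi\mid Z)\le n|B\setminus A|$. Step (c) expands $H(J\mid\Pi)\le I(J,V_P;J,V_Q\mid\Pi)$ by the chain rule. Step (d) uses Lemma 1 and Fano's inequality. ∎

*Proof (of the converse in Theorem 1).* The first two inequalities in (3) are the ordinary cut-set bounds. For the third, take a cut pair attaining (2), and apply Theorem 2 with $A$ consisting of $\min\{z,|B|\}$ edges of $B$. A static wiretapper is a special case of a mobile one. ∎

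Theorem 2 also gives the refinement asked for in [4], in which reachability from backward to forward edges is replaced by a min-cut.

**Corollary 1.** *Let $\mathcal K$ and $\mathcal A$ be arbitrary. Let $V$ contain $S$ but not $D$, and put $x=d(V)$. For $A\in\mathcal A$, let $A_f$ and $A_b$ be its edges leaving and entering $V$. Let $\mu$ be the largest number of edge-disjoint walks that enter $V$ on an edge outside $A$, stay in $V$, and end with an edge of $A_f$. Then*
$$\mathfrak C\le x-|A_f|+\mu.$$

*Proof.* By the max-flow min-cut theorem, there is a partition $V=P\cup U$ for which $\mu$ counts the following edges: those from $U$ to $P$, those of $A_f$ with tail in $U$, and those from $V^c$ to $P$ that are not in $A$. So $x-|A_f|+\mu$ equals $d(U)$ plus the number of edges outside $A$ between $P$ and $V^c$, in either direction. If $S\in P$, apply Theorem 2 to $(V,\,V^c\cup U)$. If $S\in U$, use $\mathfrak C\le\lambda_1\le d(U)$. ∎

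The bound of [4] is $x+\operatorname{rank}(\bar U_A)-|A_f|-|A_b|$. Here $\operatorname{rank}(\bar U_A)$ is the largest number of ones, in distinct rows and columns, of the matrix recording which backward edges equal or reach (through $V$) which tapped cut edges. The $\mu$ walks and the edges of $A_b$ supply $\mu+|A_b|$ such ones. Thus Corollary 1 implies that bound.

Randomness at a well connected relay does not change the capacity.

**Corollary 2.** *Theorem 1 holds for any $\mathcal K$ in which each relay key node is reached by more than $\kappa+z$ edge-disjoint paths from $\{S,D\}$.*

*Proof.* A cut pair attaining (2) has $|B|\le\kappa+z$. Its part $W$ therefore contains no key node, and Theorem 2 applies. For achievability the relays ignore their randomness. ∎

## IV. Achievability

In this section we construct codes that approach (3). The terminals send random symbols, and the relays form generic linear combinations as in [13]. Each terminal subtracts its own contribution from what it receives, and what remains is known to both. We first bound how much of this is hidden from the wiretapper in a model without delay. We then handle delay and mobility, and finally insert the messages.

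Introduce an indeterminate $f_{e,e'}$ whenever $\mathrm{head}(e')=\mathrm{tail}(e)$ is a relay. Let $F$ be the $\mathcal E\times\mathcal E$ matrix with these entries and zeros elsewhere. Over the field $\mathbb F=\mathbb F_2(f)$, put $T=(I-F)^{-1}$. For $A\subseteq\mathcal E$, let $T_A^S$ and $T_A^D$ be the submatrices with rows $A$ and with columns $\mathrm{Out}(S)$ and $\mathrm{Out}(D)$, respectively. Define

$$\Theta_A=\begin{pmatrix}T^S_{\mathrm{In}(D)}&0\\[2pt]0&T^D_{\mathrm{In}(S)}\\[2pt]T^S_A&T^D_A\end{pmatrix}.$$

The first two block rows describe what the terminals share. The third describes what is seen on $A$.

We use the following theorem. For its statement over an arbitrary field, see [10, Theorem 2.1 and Corollary 2.2]. Our $C_j$ are the annihilators of the column subspaces there.

**Lemma 2 (Iwata and Murota [9]).** *Let a matrix consist of blocks $y_{ij}G_{ij}$, where each $G_{ij}$ is a $2\times2$ matrix over $\mathbb F_2$ and the $y_{ij}$ are distinct indeterminates. Its rank is the minimum of*
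$$\sum_i(2-\dim\Lambda_i)+\sum_j\dim C_j$$
*over all subspaces $\Lambda_i,C_j\subseteq\mathbb F_2^2$ of row vectors such that $\Lambda_iG_{ij}\subseteq C_j$ for all $i,j$.*

Put $\alpha=(1,0)$, $\beta=(0,1)$ and $\gamma=(1,1)$. Let $\Gamma_e=\langle\gamma\rangle$ if $e\in A$, and $\Gamma_e=0$ otherwise.

**Lemma 3.** *For every $A\subseteq\mathcal E$ there are subspaces $L_v\subseteq\mathbb F_2^2$, $v\in\mathcal V$, with $L_S=\langle\beta\rangle$ and $L_D=\langle\alpha\rangle$, such that*
$$\operatorname{rank}\Theta_A\ \ge\sum_{e=(u,v)\in\mathcal E}\bigl[\dim(L_u+L_v+\Gamma_e)-\dim L_u\bigr].\tag{4}$$

*Proof.* Give each edge a pair of unknowns $p_e=(a_e,b_e)^{\mathsf T}$, representing the contributions of $S$ and $D$. Form a matrix $G$ whose rows are the following linear forms in these unknowns.

- *Structural rows.* If $\mathrm{tail}(e)$ is a relay, take the two rows $p_e-\sum_{e'}f_{e,e'}p_{e'}$. Take $\beta p_e$ for $e\in\mathrm{Out}(S)$, and $\alpha p_e$ for $e\in\mathrm{Out}(D)$.
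- *Observation rows.* Take $\alpha p_e$ for $e\in\mathrm{In}(D)$, $\beta p_e$ for $e\in\mathrm{In}(S)$, and $\gamma p_e$ for $e\in A$.

Let $\rho_e\in\{1,2\}$ be the number of structural rows of $e$. These rows are distinct entries of $(I-F)a$ and $(I-F)b$, so they are independent. Their kernel is given by $a=T^S_{\mathcal E}w_S$ and $b=T^D_{\mathcal E}w_D$, with $w_S,w_D$ free. On this kernel the observation rows act as $\Theta_A$. Hence
$$\operatorname{rank}G=\sum_e\rho_e+\operatorname{rank}\Theta_A.\tag{5}$$

Pad each single row with a zero row, and multiply each block of two rows by a new indeterminate. The rank does not change. Each $f_{e,e'}$ occurs in only one block, so the coefficients of the nonzero blocks are now algebraically independent and Lemma 2 applies. Take minimizing subspaces $\Lambda_i,C_e$. For a relay $v$ put
$$L_v=\bigcap_{e'\in\mathrm{In}(v)}C_{e'},$$
where an empty intersection is $\mathbb F_2^2$.

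Consider the structural block $i$ of an edge $e=(u,v)$. If $u$ is a relay, then $\Lambda_i\subseteq C_e\cap L_u$. If $u$ is a terminal, the single row generates $L_u$, so $\Lambda_i$ is proper unless $L_u\subseteq C_e$. In both cases
$$2-\dim\Lambda_i\ge\rho_e-\dim(C_e\cap L_u).$$
Similarly, an observation row at $e$ contributes at least 1 if its vector is not in $C_e$. Let $o_e$ be the number of such rows. By (5) and Lemma 2,
$$\operatorname{rank}\Theta_A\ge\sum_{e=(u,v)}\bigl[\dim C_e-\dim(C_e\cap L_u)+o_e\bigr]=\sum_{e=(u,v)}\bigl[\dim(L_u+C_e)+o_e-\dim L_u\bigr].$$

The span of $C_e$ and the observation vectors at $e$ contains $\Gamma_e$. It also contains $L_v$: by definition if $v$ is a relay, and through the observation row if $v$ is a terminal. Thus $\dim(L_u+C_e)+o_e\ge\dim(L_u+L_v+\Gamma_e)$, which gives (4). ∎

Let $r(A)$ be the largest number of edge-disjoint walks that start at a terminal and end with an edge of $A$. The next lemma turns the subspaces into a cut pair.

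**Lemma 4.** *If $|A|\le z$, then $\operatorname{rank}\Theta_A\ge r(A)+\kappa$.*

*Proof.* Choose $r(A)$ such walks, and replace $A$ by the set of their last edges. This only deletes rows of $\Theta_A$, so we may assume $|A|=r(A)$.

Apply Lemma 3. The space $\mathbb F_2^2$ has five subspaces. Let $U,P,Q,O,W$ be the sets of nodes $v$ with $L_v$ equal to $0$, $\langle\beta\rangle$, $\langle\alpha\rangle$, $\langle\gamma\rangle$, $\mathbb F_2^2$, respectively. Then $S\in P$ and $D\in Q$. The cost $\dim(L_u+L_v)-\dim L_u$ of an edge $(u,v)$ is as follows.

| | to $U$ | to $P$ | to $Q$ | to $O$ | to $W$ |
|---|---|---|---|---|---|
| from $U$ | 0 | 1 | 1 | 1 | 2 |
| from $P$ | 0 | 0 | 1 | 1 | 1 |
| from $Q$ | 0 | 1 | 0 | 1 | 1 |
| from $O$ | 0 | 1 | 1 | 0 | 1 |
| from $W$ | 0 | 0 | 0 | 0 | 0 |

Let $\sigma$ be the total cost of all edges. Call $(u,v)$ *exposed* if $\gamma\in L_u+L_v$. This means that it joins $P$ and $Q$, or has an end in $O\cup W$. If $A$ has $s$ exposed edges, then (4) reads
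$$\operatorname{rank}\Theta_A\ge\sigma+|A|-s.$$

We bound $s$ in two ways. First, $s\le z$. Second, a chosen walk whose last edge has an end in $O\cup W$ must enter that set from outside. The walks are edge-disjoint, so
$$s\le e(P,Q)+e(Q,P)+e(U\cup P\cup Q,\ O\cup W)=\sigma-d(U\cup O),$$
where the equality is read from the table. Therefore
$$\operatorname{rank}\Theta_A-r(A)\ \ge\ \max\{\sigma-z,\ d(U\cup O)\}.\tag{6}$$

It remains to remove the part $O$. Put $\eta=e(U,O)-e(O,P\cup Q\cup W)$.

If $\eta\le0$, take $X=P\cup U$ and $Y=Q\cup U$. Comparison with the table gives
$$d(X)+d(Y)=\sigma+\eta,\qquad d(X\cap Y)=d(U\cup O)+\eta.$$

If $\eta>0$, take $X=P\cup U\cup O$ and $Y=Q\cup U\cup O$. Then
$$d(X)+d(Y)=\sigma-e(U\cup P\cup Q,O)+e(O,W)\le\sigma-\eta,\qquad d(X\cap Y)=d(U\cup O).$$

In either case $(X,Y)$ is a cut pair whose value in (1) is at most the right side of (6). ∎

We now return to networks with delay. A *linear exchange* over $\mathbb F_q$ is a protocol in which the terminals send only independent uniform field elements, and the relays send linear combinations of earlier inputs. Each transmitted element is a sum $a+b$, where $a$ is a linear form in the elements sent by $S$, and $b$ is one in those sent by $D$.

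Let $\mathcal U_1$ be the span of the forms $a$ arriving at $D$, and $\mathcal U_2$ the span of the forms $b$ arriving at $S$. Both terminals can evaluate every form in $\mathcal U=\mathcal U_1\oplus\mathcal U_2$.

A *pattern* is a fixed set of tapped edge-time pairs. If $\mathcal Z$ is the span of the forms it reveals, its *equivocation* is
$$\Delta=\dim(\mathcal U+\mathcal Z)-\dim\mathcal Z=\dim\mathcal U-\dim(\mathcal U\cap\mathcal Z).$$
Revealing one more field element lowers $\Delta$ by 0 or 1. Equivocations of independent exchanges add.

**Lemma 5.** *For every $\epsilon>0$ and integer $N\ge1$ there is an integer $\nu\ge1$ with the following property. For every large enough power of two $q$, some linear exchange with alphabet $\mathbb F_q$, consisting of $\nu$ rounds of $N$ steps, satisfies:*

1. *$\dim\mathcal U_j\ge\nu N(\lambda_j-\epsilon)$ for $j=1,2$.*
2. *Suppose a pattern taps edge $e$ exactly $k_e(i)$ times in round $i$. Then for any integers $0\le k_e\le N$ with $\sum_ek_e\le Nz$,*
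$$\Delta\ge\nu N(\kappa-\epsilon)-\sum_{i,e}\bigl(k_e(i)-k_e\bigr)^+.$$

*Proof.* Replace each edge by $N$ parallel copies. One round simulates one step of this larger network. With $Nz$ taps, its parameters are $N\lambda_1$, $N\lambda_2$ and $N\kappa$. Below, $T$, $\Theta_A$ and $r(A)$ refer to the larger network.

In round $i$ the terminals send fresh uniform elements. On a copy $e$ leaving a relay, send
$$s_e[i]=\sum_{e'}f_{e,e'}[i]\,s_{e'}[i-1],\qquad s_{e'}[0]=0.$$
For now the coefficients $f_{e,e'}[i]$ are distinct indeterminates.

First suppose the same set $A$ of at most $Nz$ copies is tapped in every round. Setting $f_{e,e'}[i]=f_{e,e'}$ for all $i$ cannot raise $\dim(\mathcal U+\mathcal Z)$. Write sequences as power series in a delay variable $\delta$. After this substitution, $\dim(\mathcal U+\mathcal Z)$ is the $\mathbb F$-rank of multiplication by $\Theta_A(\delta f)$ modulo $\delta^\nu$.

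The matrix $\Theta_A(\delta f)$ has entries in $\mathbb F[[\delta]]$. It has the same rank as $\Theta_A$, because the products $\delta f_{e,e'}$ are algebraically independent. Each nonzero diagonal entry $\delta^h$ of its Smith normal form contributes $(\nu-h)^+$ to the $\mathbb F$-rank. By Lemma 4,
$$\dim(\mathcal U+\mathcal Z)\ge\nu\bigl(r(A)+N\kappa\bigr)-c_0,\tag{7}$$
where $c_0$ can be chosen independent of $\nu$ and $A$.

By Menger's theorem, some $r(A)$ edges meet every walk that starts at a terminal and ends with an edge of $A$. The relays add no randomness. By induction on time, the elements on $A$ are therefore linear combinations of those on these $r(A)$ edges. Hence $\dim\mathcal Z\le\nu\,r(A)$, and (7) gives
$$\Delta\ge\nu N\kappa-c_0.\tag{8}$$

Setting the coefficients to 1 along $N\lambda_1$ edge-disjoint paths from $S$ to $D$, and to 0 elsewhere, shows that $\operatorname{rank}T^S_{\mathrm{In}(D)}\ge N\lambda_1$. After enlarging $c_0$, the same Smith form argument gives $\dim\mathcal U_1\ge\nu N\lambda_1-c_0$, and likewise for $\mathcal U_2$. Fix $\nu\ge c_0/\epsilon$.

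Permuting the copies of one edge within one round only renames indeterminates and random elements. So the generic dimensions depend on a pattern only through the numbers $k_e(i)$. Thus (8) holds whenever $k_e(i)=k_e$ for all $e$ and $i$. Any other pattern is contained in one of these together with $\sum_{i,e}(k_e(i)-k_e)^+$ further taps. This proves the second claim for generic coefficients.

Only finitely many ranks are involved, and each is witnessed by a nonzero polynomial minor. For large $q$ the coefficients can be chosen in $\mathbb F_q$ so that none of these minors vanishes. All the ranks are then preserved. ∎

The loss in Lemma 5 is small if the wiretapper divides its effort among the edges in about the same way in every round. A mobile wiretapper can prevent this for any one round length. It cannot do so for most round lengths at once, by the mean-square argument familiar from regularity lemmas (compare [14]).

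**Lemma 6.** *For every $\epsilon>0$ there are integers $\ell$ and $\tau$ with the following property. For every large enough power of two $q$, some linear exchange of $\tau$ steps with alphabet $\mathbb F_q^\ell$ has $\dim\mathcal U_j\ge\ell\tau(\lambda_j-\epsilon)$ for $j=1,2$, and*
$$\Delta\ge\ell\tau(\kappa-3\epsilon)$$
*for every pattern with at most $z$ edges in each step.*

*Proof.* Choose positive integers $\ell\ge z|\mathcal E|/\epsilon^2$ and $N_1\ge|\mathcal E|/\epsilon$. Given $N_j$, take $\nu_j$ from Lemma 5 and put $N_{j+1}=\nu_jN_j$. Let $\tau=N_{\ell+1}$. On coordinate $j$ of the alphabet, run $\tau/N_{j+1}$ consecutive independent copies of the exchange with round length $N_j$. The bounds on $\dim\mathcal U_1$ and $\dim\mathcal U_2$ follow by addition.

Let $g(t)\in\{0,1\}^{\mathcal E}$ indicate the edges tapped at time $t$. Divide time into consecutive intervals of length $N_j$, and let $g_j(t)$ be the average of $g$ over the interval containing $t$.

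Within one exchange on coordinate $j$, the vector $g_{j+1}$ is constant, and the tap counts of a round are the entries of $N_jg_j$. Apply Lemma 5 with $k_e=\lfloor N_jg_{j+1,e}\rfloor$. Rounding costs at most $|\mathcal E|\le\epsilon N_j$ per round. Summing over all exchanges gives
$$\Delta\ge\ell\tau(\kappa-2\epsilon)-\sum_{j=1}^{\ell}\sum_{t=1}^{\tau}\|g_j(t)-g_{j+1}(t)\|_1.\tag{9}$$

The functions $g_j$ are orthogonal projections of $g$ onto a decreasing chain of subspaces. Their successive differences are therefore orthogonal, and
$$\sum_{j,t}\|g_j(t)-g_{j+1}(t)\|_2^2\le\sum_t\|g(t)\|_2^2\le z\tau.$$
By the Cauchy–Schwarz inequality, the double sum in (9) is at most $\sqrt{\ell\tau|\mathcal E|\cdot z\tau}\le\epsilon\ell\tau$. ∎

It remains to extract a key and send the messages. As in codes for two-way wiretap channels [15], keys from one block encrypt the next.

*Proof (of achievability in Theorem 1).* Let $(R_0,R_1,R_2)$ satisfy (3). Call one run of the exchange in Lemma 6 a *frame*. Put $m_i=\lfloor\ell\tau(R_i-3\epsilon)^+\rfloor$ and $m=m_0+m_1+m_2$. Then $m_1\le\dim\mathcal U_1$, $m_2\le\dim\mathcal U_2$, and $m\le\Delta$ for every permitted pattern.

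Take $q$ larger than the number of patterns in a frame. Choose $\phi_1,\dots,\phi_m\in\mathcal U$ in turn so that, for every permitted pattern,
$$\phi_j\notin\mathcal Z+\langle\phi_1,\dots,\phi_{j-1}\rangle.$$
This is possible because each pattern excludes a proper subspace of $\mathcal U$, and fewer than $q$ proper subspaces cannot cover $\mathcal U$. The values of these forms are known to both terminals, uniform, and independent of the tapped symbols. Split them into vectors $\Phi_0,\Phi_1,\Phi_2$ of lengths $m_0,m_1,m_2$.

For $j=1,2$, fix a list $\psi_j$ of $m_j$ independent forms in $\mathcal U_j$. Run frames $0,1,\dots,b$, with superscripts denoting frames, and split $M_j$ into parts $M_j^1,\dots,M_j^b\in\mathbb F_q^{m_j}$. Frame 0 carries no message. At the start of frame $i\ge1$, the terminals $S$ and $D$ choose their elements for the frame uniformly subject to, respectively,
$$\psi_1=M_1^i+\Phi_1^{i-1},\qquad\psi_2=M_2^i+\Phi_2^{i-1}.\tag{10}$$
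Each can do this alone, since $\psi_1$ involves only the elements of $S$ and $\psi_2$ only those of $D$. Both learn $\psi_1$ and $\psi_2$, so decoding has no error. The key is $M_0=(\Phi_0^0,\dots,\Phi_0^b)$.

To prove secrecy, fix a pattern for all frames and condition on the messages. Let $Z^i$ be the observation in frame $i$. We claim that
$$Z^0,\ \Phi_0^0,\ \dots,\ Z^i,\ \Phi_0^i,\ \Phi_1^i,\ \Phi_2^i$$
are independent, each with the distribution it has in a frame without messages. This holds for $i=0$. If it holds for $i$, the right sides of (10) for frame $i+1$ are jointly uniform and independent of $Z^0,\Phi_0^0,\dots,Z^i,\Phi_0^i$. The same is then true of all the elements chosen in frame $i+1$, and the claim follows for $i+1$. Hence $J$ is uniform and independent of $Z$.

Adaptive choices do not help (compare [16]). Fix a deterministic wiretapping strategy and a possible observation $\zeta$. Together they determine a pattern, and the strategy observes $\zeta$ exactly when that fixed pattern shows $\zeta$. The probability of this event does not depend on $J$. Randomized strategies are mixtures of deterministic ones.

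Each rate is at least $m_ib/((b+1)\ell\tau)$. Letting $b\to\infty$ and $\epsilon\to0$ completes the proof. ∎

## V. Computing the Capacity

Although (1) is a cut formula, it is harder to evaluate than an ordinary min-cut. The NP-hardness result of [5] uses non-uniform capacities or wiretap sets. With reverse edges neither is needed, and even rough approximation is hard.

**Theorem 3.** *Consider unit capacity edges and uniform wiretap sets, with $z$ part of the input, and either $\mathcal K=\{S,D\}$ or $\mathcal K=\mathcal V$. Computing $\mathfrak C$ is NP-hard. Under the Exponential Time Hypothesis, there is a constant $c>0$ such that no polynomial time algorithm approximates $\mathfrak C$ within a factor $|\mathcal E|^{1/(\ln\ln|\mathcal E|)^c}$.*

*Proof.* Let $\mathcal H$ be a simple graph with $p$ vertices and $m$ edges. Let $k\ge4$ satisfy $\binom k2\le m$, and put $z=m-\binom k2$.

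Create a relay $u_h$ for each edge $h$ of $\mathcal H$, and a relay $w_v$ for each vertex $v$. Add single edges $(S,u_h)$ and $(w_v,D)$. Add bundles of $2m+1$ parallel edges from $u_h$ to $w_v$ whenever $v\in h$, and from $D$ to every relay.

No edge enters $S$, so taking $Y=\mathcal V\setminus\{S\}$ gives $\kappa\le\lambda_1\le m$. By Theorem 1 and Corollary 2, $\mathfrak C=\kappa$ for both choices of $\mathcal K$.

An optimal cut pair has $d(X)+d(Y)\le\kappa+z\le2m$, so no bundle leaves $X$ or $Y$. Hence $Y=\mathcal V\setminus\{S\}$, and $u_h\in X$ only if both ends of $h$ lie in $\Omega=\{v:w_v\in X\}$. Including all such $u_h$ is optimal. If $\Omega$ spans $m(\Omega)$ edges of $\mathcal H$, we obtain
$$\mathfrak C=\min_\Omega\ \Bigl[|\Omega|+\Bigl(\tbinom k2-m(\Omega)\Bigr)^+\Bigr].$$
For $j<k$ we have $\binom k2-\binom j2>k-j$. So $\mathfrak C\le k$ if and only if $\mathcal H$ has a $k$-clique, which proves NP-hardness.

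For the second claim we use a theorem of Manurangsi [17]. There is a constant $c'>0$ such that, with $\theta=p^{-1/(\ln\ln p)^{c'}}$, the hypothesis excludes a polynomial time test that distinguishes graphs with a $k$-clique from graphs in which every $k$ vertices span at most $\theta\binom k2$ edges. Instances with $k<4$ or $\binom k2>m$ are easy, and we may assume $\theta\le1/4$.

In the first case $\mathfrak C\le k$. In the second, averaging over $k$-subsets gives $m(\Omega)\le\theta\max\{|\Omega|,k\}^2/2$. So either $|\Omega|>k/(2\sqrt\theta)$, or $m(\Omega)\le k^2/8$ and $\binom k2-m(\Omega)\ge k^2/4$. Since $\mathcal H$ has an edge, $k\ge\theta^{-1/2}$. Thus $\mathfrak C\ge k/(4\sqrt\theta)$. The network has size polynomial in $p$, so the claim follows with $c=c'+1$. ∎

## VI. Conclusion

For unit capacity networks with keys at the two terminals and any $z$ wiretapped edges, pairs of opposite cuts determine exactly what reverse edges contribute. The same formula governs secret keys and secret messages in both directions, and it holds against a mobile wiretapper.

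Our codes use large alphabets, and against a mobile wiretapper they also use very long blocks. It would be useful to know how far either can be reduced. It also remains open whether Theorem 2 is tight to within a constant factor for uniform wiretap sets and a bounded number of key nodes.
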